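# CappedSketch: An Unbiased Sketch Whose Variance Adapts to Each Item in Insertion-Only Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** WavingSketch estimates item frequencies without bias, but a colliding item can add its whole squared frequency to the variance. We show that this contribution can be capped at the squared frequency of the *queried* item. Consider a non-adaptive, insertion-only stream whose length and universe size are at most $N$. Using $O(k\log N)$ words, CappedSketch returns exactly unbiased estimates with

$$\mathrm{Var}(\hat f_e)=O\Big(\frac1k\sum_j\min(f_j,f_e,\tau)^2\Big),$$

where $k\tau^2=\sum_j\min(f_j,\tau)^2$. This one bound implies the Count Sketch tail bound and the variance bounds of weighted and distinct sampling with parameter $k$. It can be polynomially smaller than all three. Absent items always receive estimate zero, and the bounds add up over subsets. With $O(k+\log^2N)$ words, the same bound holds for items of frequency at least $\tau$, and lighter items lose only the squared logarithm of their relative variance. We determine the trade-off between this loss and the memory, up to constant factors, for $\log^2N\le k\le N^{1-\varepsilon}$.

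**Keywords** Data Streams; Sketches; Unbiased Estimation; Top-k Frequent Items; Lower Bounds

## 1 Introduction

### 1.1 Background and Motivation

Unbiased frequency estimates can be added over items or over sites without accumulating systematic error. Liu et al. [1] combine unbiasedness with top-$k$ reporting in WavingSketch. Their main theorem states that $\mathbb E\hat f_e=f_e$ for every item $e$. The accompanying variance bound is $|S'|\sum_{j\in S'}f_j^2$, where $S'$ consists of the other items that share the counter of $e$ and are not counted exactly.

Once unbiasedness is available, the question is how small the variance can be. Write $F_p=\sum_j f_j^p$. With $O(k)$ counters, the classical methods give three incomparable answers.

| Method | Variance bound |
|---|---|
| Signed counters (Count Sketch) | $F_2/k$ |
| Weighted sampling | $f_eF_1/k$ |
| Distinct sampling | $f_e^2F_0/k$ |

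The best row depends on $f_e$, which is the unknown quantity. Choosing among the estimates after seeing them generally introduces bias. We construct one unbiased estimator that meets all three bounds and can be far below their minimum.

### 1.2 The Proposed Approach

We repeatedly discard half of the items and keep signed counters at each level. An item is estimated at the first level that *accepts* it, meaning that the level identifies the item and finds its counter sufficiently quiet. The estimate is rescaled by the sampling rate of that level.

The acceptance probabilities are unknown, but they are never needed. The accepting level is a stopping time, so the estimate is exactly unbiased. A small-ball test ensures that a counter dominated by much heavier items is rarely accepted, and this produces the cap. A filter in front of the first level removes most of the mass of the heaviest items.

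### 1.3 Key Contributions

Let $V_k(t)=\frac1k\sum_j\min(f_j,t,\tau)^2$. The *depth* $d_e$ of an item is, roughly, the logarithm of its relative variance $V_k(f_e)/f_e^2$. An *overhead function* $\lambda$ is nondecreasing and grows at most quadratically. Put $\Lambda=\sum_{\ell\le\log_2N}1/\lambda(\ell)$. Precise definitions are in §2.1. For non-adaptive, insertion-only streams we prove the following.

- **Upper bound (Theorems 1 and 2).** With $O(k\Lambda+\min\{k,\log N\}\log N)$ words, including hash seeds, every estimate is exactly unbiased. For all real weights $\gamma_e$,
$$\mathrm{Var}\Big(\sum_e\gamma_e\hat f_e\Big)=O\Big(\sum_e\gamma_e^2\,\lambda(d_e)\,V_k(f_e)\Big).$$
The choice $\lambda\equiv1$ uses $O(k\log N)$ words. The choice $\lambda(\ell)=(1+\ell)^2$ uses $O(k+\log^2N)$ words.
- **A variance lower bound (Theorem 4).** Given $f$ and $t$, every unbiased $M$-bit sketch has variance at least $V_{3M}(t)/4$ on some item of frequency between $t$ and $2t$, in a stream whose other frequencies are at most those of $f$.
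- **A space lower bound (Theorem 5).** For fixed $\varepsilon>0$ and $k\le N^{1-\varepsilon}$, our guarantee requires $\Omega(k\Lambda)$ words. This matches the upper bound when $k\ge\log^2N$, and also for smaller $k$ when $\lambda\equiv1$.

The improvement has costs. Insertion takes $O(\log^2N)$ amortized time, whereas WavingSketch takes constant time. At equal memory, a specialized method can be better by a polylogarithmic factor on streams that suit it, such as streams of equal frequencies. Our constants are large, and we make no experimental claim.

## 2 Background and Related Work

### 2.1 Problem Statement

**Data stream.** Let $N=2^b\ge16$ and $1\le k\le N$. The stream consists of at most $N$ unit insertions of items from $[N]$ and is fixed independently of the sketch's randomness. A word has $\Theta(\log N)$ bits, and word operations, including finite-field multiplication, take unit time. We write $F_p^{\mathrm{res}(r)}$ for $F_p$ with the $r$ largest frequencies removed, with $0^0=0$. The notation $x\lesssim y$ hides an absolute constant.

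**Capped variance.** If $F_0\le k$, put $\tau=0$. Otherwise let $\tau$ be the solution of

$$\varphi(\tau)=k,\qquad\text{where }\varphi(t)=\sum_j\min(1,f_j^2/t^2).$$

The function $\varphi$ is continuous, equals $F_0$ up to the smallest positive frequency, and then decreases strictly to zero. Hence $\tau$ is unique and exceeds $1$. Define

$$V_k(t)=\frac1k\sum_j\min(f_j,t,\tau)^2 .$$

If $V_k(f_e)>0$, put $\rho_e=V_k(f_e)/f_e^2$ and $d_e=\max\{0,\lceil\log_2\rho_e\rceil\}$. Otherwise put $d_e=0$.

**Overhead function.** This is a nondecreasing function $\lambda:\{0,1,\dots\}\to[1,\infty)$ such that $\lambda(0)=1$ and $\lambda(\ell)/(1+\ell)^2$ is nonincreasing. Put $\Lambda=\sum_{\ell=0}^b1/\lambda(\ell)$.

**Lemma 1** *Suppose $F_0>k$.*

*(a) At most $k$ items have $f_j\ge\tau$. Also $V_k(t)=\tau^2$ for $t\ge\tau$, and $V_k(t)\ge t^2$ for $t\le\tau$.*

*(b) For $t>0$, integers $0\le r<k$, and $0\le p\le2$,*

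$$V_k(t)\le\frac{t^{2-p}F_p^{\mathrm{res}(r)}}{k-r},\qquad\text{and, if }p>0,\qquad V_k(t)\le\Big(\frac{F_p^{\mathrm{res}(r)}}{k-r}\Big)^{2/p}.$$

*Proof* Part (a) follows from $\varphi(\tau)=k$ and the monotonicity of $\varphi$. For (b), put $u=\min(t,\tau)$ and $V=V_k(t)$, so that $u^2\le V$. Separating the $r$ largest items gives $kV\le rV+u^{2-p}F_p^{\mathrm{res}(r)}$. Now use $u\le t$ or $u\le\sqrt V$. ∎

Taking $p=2,1,0$ gives the three rows of the table, even with the $\lfloor k/2\rfloor$ largest items removed.

### 2.2 Related Work

**Sketch-based solutions.** Count Sketch [2] attains squared error $O(F_2^{\mathrm{res}(k)}/k)$ with high probability in $O(k\log N)$ words. Minton and Price [3] improve its typical error by a logarithmic factor. Larsen, Pagh and Tětek [4] obtain mean squared error $O(\min\{F_1^2/k^2,F_2/k\})$ with three rows. None of these bounds decreases with $f_e$. BPTree [5] identifies a dominant item in $O(1)$ words, and we use it as a subroutine.

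**Sampling-based solutions.** Unbiased Space-Saving [6] is a counter-based form of weighted sampling. One-pass samplers for capped and concave weights [7,8,9] cover exponents $p\le1$. The samplers of [10,11,12] reach $p=2$, but they fix $p$ in advance and their one-pass frequency estimates are approximate.

The closest guarantee to ours is Cohen's universal monotone sample [13]. It has size $O(k\log N)$ and serves all monotone weight functions at once, including $\min(x,t)^2$. It requires aggregated input, in which each item arrives with its frequency. We obtain the capped variance when frequencies arrive one unit at a time and are never known exactly.

**Borrowed ideas.** Pairing stored items with signed counters comes from WavingSketch. The Double-Anonymous sketch [14] separates the randomness of selection from that of estimation. Nested subsampling with heavy-hitter detection is due to Indyk and Woodruff [15]. Our stopping argument is related to randomized debiasing [16] and adaptive threshold sampling [17]. Geometrically shrinking layers appear in hashing [18] and sparse recovery [19]. Counting inclusion probabilities, as in Theorem 5, follows the sample-size lower bound of [13].

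## 3 The CappedSketch Algorithm

### 3.1 Building Blocks

We use four published results. Here $x$ is the frequency vector of an insertion-only stream of length at most $N$, and $x^{(t)}$ is that of a prefix.

**Fact A** [5, Theorems 1 and 11]. (i) If $\zeta$ is a vector of 4-wise independent signs, then $\mathbb E\sup_t|\langle\zeta,x^{(t)}\rangle|\le23\|x\|_2$. (ii) BPTree with constant parameters uses $O(1)$ words and $O(1)$ time. Queried at any fixed time $t$, it returns $O(1)$ items. With probability at least $127/128$, these include every $i$ with $x_i^{(t)}\ge\|x^{(t)}\|_2/2$.

**Fact B** [2]. Count Sketch with $O(a\log N)$ words and $O(\log N)$ time per operation has the following property with probability at least $1-N^{-6}$. At all times, all its estimates have error at most $(F_2^{\mathrm{res}(a)}(x)/a)^{1/2}$.

**Fact C** [20]. If $X$ is uniform on $[-\frac12,\frac12]^N$ and $v$ is a unit vector, then $\langle v,X\rangle$ has density at most $\sqrt2$.

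**Fact D** [21]. There is a generator with a seed of $O(\log N)$ words that outputs $N$ blocks of $2b$ bits. It fools, with error $N^{-2}$, every read-once branching program with $O(\log N)$ bits of memory (for a fixed implied constant). Each block is computable in $O(\log N)$ time.

Fix $\delta=1/64$, $K=2^{16}$ and $\beta=2^{40}$. Note that $3K^2/\beta\le\delta$ and $3\delta\le1/16$.

**Detector.** A detector runs BPTree and independently maintains $T=\langle\zeta,x^{(t)}\rangle$. For $r=0,1,\dots$, *checkpoint $r$* is the first time that $|T|=2^r$.

The detector also keeps *entries*. Each entry counts the arrivals of one item since the entry was created. The first item of the stream gets an entry with count $1$. At each checkpoint, every item returned by BPTree gets a new entry with count $0$.

The *leader* is an entry of largest count, with ties resolved in favor of the current leader. We retain only the first entry, the leader, and the entries from the last three checkpoints. The detector thus uses $O(1)$ words. On nonempty input, the leader's count is positive and at most the frequency of its item.

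**Lemma 2** *Fix an item $i$, and let $\nu=(\sum_{j\ne i}x_j^2)^{1/2}$ and $y=\max\{1,\lceil K\nu\rceil\}$. With probability at least $1-\delta$, the following holds from the $y$-th arrival of $i$ onward, if there is one. The leader's item is $i$, and its count is at least $x_i^{(t)}/4$.*

*Proof* If $\nu=0$, the first entry is exact. Otherwise $y\ge K$. Let $t_0$ be the time of the $y$-th arrival of $i$. By Fact A(i) and Markov's inequality, except with probability $368/K\le1/128$,

$$\big||T|-x_i^{(t)}\big|\le y/16\quad\text{at all times }t.$$

Fix signs for which this holds, and choose $r$ with $y/4<2^r\le y/2$. Since $T$ moves in unit steps, checkpoint $r$ occurs at a time $s\le t_0$, and $3y/16\le x_i^{(s)}\le9y/16$. In particular $x_i^{(s)}\ge\nu$. The time $s$ is independent of BPTree's randomness, so $i$ gets an entry at time $s$, except with probability $1/128$.

Up to time $t_0$ we have $|T|\le17y/16<2^{r+3}$, so this entry is still present at $t_0$. Its count is then at least $7y/16>\nu$. Entries of other items never exceed $\nu$. From $t_0$ onward the leader therefore belongs to $i$, and its count is at least $7y/16+x_i^{(t)}-y\ge x_i^{(t)}/4$. ∎

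**Guard.** Divide $[-1,1]$ into $N$ equal intervals and take their midpoints. Use Fact D to generate vectors $U_1,\dots,U_N\in[-1,1]^2$ with coordinates in this grid.

**Lemma 3** *For every fixed $x\in\mathbb Z^N$ with $\|x\|_1\le N$ and every $t\ge1$,*

$$\|x\|_2^2\cdot\mathbb P\Big(\Big\|\sum_jx_jU_j\Big\|_\infty\le8t\Big)\le163\,t^2 .$$

*Proof* Assume $x\ne0$, and first let all coordinates of the $U_j$ be independent and uniform on the grid. Couple each with a uniform variable on $[-1,1]$ at distance at most $1/N$. This changes each coordinate of the sum by at most $1$. By Fact C, each coordinate lies in $[-8t,8t]$ with probability at most $9\sqrt2\,t/\|x\|_2$. Both do with probability at most $162t^2/\|x\|_2^2$.

The two sums can be computed in $O(\log N)$ bits by reading $U_1,\dots,U_N$ in order. The generator therefore adds at most $N^{-2}$ to the probability, and $\|x\|_2^2\le N^2$. ∎

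### 3.2 Data Structure

All hash functions and detectors have independent randomness. Numbers of buckets are rounded up to powers of two. The sketch has four parts.

**Exact table.** It holds exact counts for up to $k$ distinct items and records whether it has overflowed.

**Filter.** Put $q=6b$ and $n_r=k4^{-r}$. Let $R$ be the least $r\ge0$ with $n_r\le32q$, and put $a=\lceil n_R\rceil$. Note that $n_R\ge1$.

- Layer $r<R$ has $\beta k2^{-r}$ buckets and a $2q$-wise independent hash function. Each bucket contains a detector and a *cell*, which stores an item and a count.
- Layer $R$ contains the Count Sketch of Fact B and a table of $2a$ cells with priorities.

**Levels.** Put $L=4b$ and $k_\ell=\lceil k/\lambda(\ell)\rceil$. Level $\ell\in\{0,\dots,L\}$ has $\beta k_\ell$ buckets, a pairwise independent hash function $h_\ell$, 4-wise independent signs $s_\ell$, and pairwise independent signs $\sigma_\ell$. If $x$ is the frequency vector entering a bucket, the bucket maintains a signed counter and a guard:

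$$\mathcal C=\sum_js_\ell(j)x_j,\qquad W=\sum_j\sigma_\ell(j)x_jU_j .$$

For $\ell\ge1$, each bucket also has a detector, and the level has 3-wise independent fair bits $\xi_\ell(j)$. Define $S_0=[N]$ and $S_\ell=\{j\in S_{\ell-1}:\xi_\ell(j)=1\}$.

**Final counter.** It counts one uniformly random item $z\in[N]$ exactly.

### 3.3 Basic Operations

**Insertion.** An arrival of $e$ goes to the exact table, the final counter, layer $0$ of the filter, and every level $\ell\ge1$ with $e\in S_\ell$. The filter processes it as follows.

- *Layer $r<R$.* Feed $e$ to the detector of its bucket. If the leader's item differs from the cell's item, pass all copies stored in the cell to layer $r+1$ and reassign the cell to the leader's item, with count $0$. Then store the new copy if the cell belongs to $e$, and otherwise pass it to layer $r+1$.
- *Layer $R$.* Update the Count Sketch. Store the copy in the table, creating a cell if necessary, and set the priority of $e$ to its current estimate. If there are now $2a+1$ cells, delete one of lowest priority and pass all its copies to level $0$.

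Let $c_e$ be the number of copies of $e$ stored in the filter. Level $0$ receives the residual vector $y=f-c$.

**Unbiased estimation.** If the exact table has not overflowed, answer from it. Otherwise let $\mathcal C$ and $W$ refer to the bucket of $e$ at the level in question.

- Level $0$ *accepts* $e$ if $c_e\ge1$ and $\|W\|_\infty\le8c_e$.
- Level $\ell\ge1$ *accepts* $e$ if the bucket's leader belongs to $e$, has count $c$, and $\|W\|_\infty\le8c$.

The estimate is

$$\hat f_e=\begin{cases}c_e+s_0(e)\,\mathcal C&\text{if level $0$ accepts }e,\\ 2^\ell s_\ell(e)\,\mathcal C&\text{if $\ell\ge1$ is the first level that accepts }e,\\ N2^Lf_z&\text{if no level accepts $e$, and }e=z\in S_L,\\ 0&\text{otherwise.}\end{cases}$$

**Top-$k$ query.** Only items in cells, leaders and $z$ can have nonzero estimates. We list these $O(k\Lambda+\log N)$ items with their estimates and report the largest.

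**Cost.** Since $\lambda$ is nondecreasing, the levels use $O(k\Lambda+b)$ words. The layers $r<R$ use $O(k)$ words, including $O(Rq)=O(k)$ words of seeds. Layer $R$ uses $O(\min\{k,b\}\,b)$ words, and the generator uses $O(b)$. The total is $O(k\Lambda+\min\{k,\log N\}\log N)$ words in the worst case.

Each copy enters each layer at most once, at a cost of $O(\log N)$. Insertion therefore takes $O(\log^2N)$ amortized time.

## 4 Mathematical Analysis

If $F_0\le k$, all answers are exact. In §§4.1–4.3 we assume $F_0>k$, so that $\tau>1$.

### 4.1 Proof of Unbiasedness

**Theorem 1** *For every fixed stream and every item $e$, $\mathbb E\hat f_e=f_e$. If $f_e=0$, then $\hat f_e=0$ always.*

*Proof* An accepted item has a positive count, so it occurs in the stream. The third case of the estimator uses an exact frequency. This proves the second claim.

Let $I_{e,\ell}$ indicate that $e\in S_\ell$ and none of levels $0,\dots,\ell$ accepts $e$. Let $J_{e,\ell}$ indicate that $\ell$ is the first level to accept $e$. Write $\hat f_e=P_e+Q_e$, where

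$$P_e=f_e\Big(\sum_{\ell=0}^L2^\ell J_{e,\ell}+N2^LI_{e,L}\mathbf 1[z=e]\Big),\qquad Q_e=\sum_{\ell=0}^L2^\ell J_{e,\ell}\,s_\ell(e)\sum_{j\ne e}s_\ell(j)x_j .$$

In the inner sum, $x$ is the vector entering the bucket of $e$ at level $\ell$.

Acceptance does not use the signs $s_\ell$. Hence $Q_e$ has mean zero given all the other randomness.

We have $J_{e,0}+I_{e,0}=1$, and $J_{e,\ell}+I_{e,\ell}=I_{e,\ell-1}\xi_\ell(e)$ for $\ell\ge1$. Telescoping gives

$$P_e-f_e=f_e\sum_{\ell=1}^L2^{\ell-1}I_{e,\ell-1}\big(2\xi_\ell(e)-1\big)+f_e2^LI_{e,L}\big(N\mathbf 1[z=e]-1\big).\tag{1}$$

Let $\mathcal F_\ell$ be generated by $U$, the filter, and the randomness of levels $0,\dots,\ell$ other than their signs $s$. Then $I_{e,\ell}$ is $\mathcal F_\ell$-measurable. Moreover, $\xi_\ell$ is independent of $\mathcal F_{\ell-1}$, and $z$ is independent of $\mathcal F_L$. The terms of (1) are therefore martingale differences, and $\mathbb EP_e=f_e$. ∎

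### 4.2 Variance

**Theorem 2** *There is an absolute constant $C$ such that, for every overhead function $\lambda$, every fixed stream, and all fixed real weights $\gamma_e$,*

$$\mathrm{Var}\Big(\sum_e\gamma_e\hat f_e\Big)\le C\sum_e\gamma_e^2\,\lambda(d_e)\,V_k(f_e).$$

We first analyze the filter.

**Lemma 4** *The residual vector satisfies $\mathbb E\|y\|_2^2\le31k\tau^2$, and $\mathbb Ey_e^2\le31\tau^2$ for every $e$.*

*Proof* Let $x^r$ be the frequency vector entering layer $r$. It depends only on earlier layers, and $x^{r+1}\le x^r$ coordinatewise. Put $\theta_r=\tau2^{r/2}$ and define

$$A_0=\{j:f_j\ge\tau\},\qquad A_{r+1}=\{j\in A_r:x^{r+1}_j>\theta_r\}.$$

We show that, with high probability, every $r\le R$ satisfies

$$|A_r|\le n_r,\qquad\sum_{j\notin A_r}(x^r_j)^2\le(3-2^{1-r})k\tau^2.\tag{2}$$

For $r=0$ this follows from the definition of $\tau$. If (2) holds for $r$, the second inequality holds for $r+1$, because $n_r\theta_r^2=2^{-r}k\tau^2$. It remains to bound $|A_{r+1}|$.

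*One layer.* Fix $r<R$ and condition on earlier layers for which (2) holds. Let $B\ge\beta k2^{-r}$ be the number of buckets. If the conclusion of Lemma 2 holds for $i$ in its bucket, then $x_i^{r+1}\le K\nu$. An item $i\in A_r$ can therefore belong to $A_{r+1}$ only in one of three cases.

*Case 1:* Its bucket contains another member of $A_r$.

*Case 2:* Case 1 fails, and the squared frequencies of the other items in its bucket sum to more than $\theta_r^2/K^2$.

*Case 3:* Cases 1 and 2 fail, and the conclusion of Lemma 2 fails for $i$.

Their probabilities are at most $n_r/B$, $3k\tau^2K^2/(B\theta_r^2)$ and $\delta$. Each of these is at most $\delta$, so

$$\mathbb P(i\in A_{r+1})\le3\delta\le1/16.\tag{3}$$

Let $Z_1$ count the members of $A_r$ that share a bucket with a member of smaller index. Let $Z_2$ and $Z_3$ count the members in Cases 2 and 3. Then $|A_{r+1}|\le2Z_1+Z_2+Z_3$. We claim that, for each $u\in\{1,2,3\}$, any $q$ distinct members of $A_r$ are all counted by $Z_u$ with probability at most $\delta^q$.

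- For $Z_1$, choose a smaller partner for each member, in at most $n_r^q$ ways. The $q$ pairs form a forest on at most $2q$ vertices, so they all collide with probability $B^{-q}$.
- For $Z_2$, the members $i_1,\dots,i_q$ lie in distinct buckets. With $h$ the layer's hash function, the indicator of the event is at most
$$\Big(\frac{K^2}{\theta_r^2}\Big)^q\sum_{\substack{j_1,\dots,j_q\notin A_r\\ \text{distinct}}}\ \prod_{t=1}^q(x^r_{j_t})^2\,\mathbf 1[h(j_t)=h(i_t)].$$
By $2q$-wise independence, its expectation is at most $(3k\tau^2K^2/(B\theta_r^2))^q\le\delta^q$.
- For $Z_3$, the members lie in distinct buckets, whose detectors are independent.

Consequently $\mathbb E\binom{Z_u}{q}\le(\delta n_r)^q/q!$. Since $n_r>32q$, the event $Z_u>n_r/16$ forces $\binom{Z_u}q\ge(n_r/32)^q/q!$. This event thus has probability at most $(32\delta)^q=N^{-6}$. Except with probability $3N^{-6}$, we get $|A_{r+1}|\le n_r/4=n_{r+1}$.

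*The last layer.* Suppose (2) holds for $R$, and put $\theta^2=3k\tau^2/n_R=3\cdot4^R\tau^2$. At most $2a$ items have $x_j^R\ge\theta$. By Fact B, all estimates have error at most $\theta$, except with probability $N^{-6}$.

Once an item has arrived $\lceil3\theta\rceil$ times, its priority is at least $2\theta$. Deleting it would require $2a+1$ items of priority at least $2\theta$. Each would have frequency at least $\theta$, which is impossible. Thus $y_j\le3\theta$ for all $j$.

*Expectations.* Let $G$ be the event that (2) holds for all $r\le R$ and the Count Sketch succeeds. Then $\mathbb P(G^c)\le(3R+1)N^{-6}\le N^{-2}$. On $G$,

$$\|y\|_2^2\le3k\tau^2+9n_R\theta^2=30k\tau^2,$$

$$y_e^2\le\tau^2+\sum_{r<R}\theta_r^2\,\mathbf 1[e\in A_r]+27\cdot4^R\tau^2\,\mathbf 1[e\in A_R].$$

Iterating (3) gives $\mathbb P(G,\ e\in A_r)\le16^{-r}$. Hence $\mathbb E[y_e^2\mathbf 1_G]\le(1+\frac87+27)\tau^2\le30\tau^2$. Since $\|y\|_2^2\le N^2$, the event $G^c$ adds at most $1\le\tau^2$ to either expectation. ∎

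*Proof of Theorem 2* Let $\nu_{e,\ell}^2=\sum_{j\ne e}x_j^2$, where $x$ enters the bucket of $e$ at level $\ell$.

*Step 1: Reduction to one item.* Multiply (1) by $\gamma_e$ and sum over $e$. Different martingale differences are orthogonal. Given $\mathcal F_{\ell-1}$, the variables $2\xi_\ell(e)-1$ are orthonormal. Given $\mathcal F_L$, the last difference has variance at most $N4^L\sum_e\gamma_e^2f_e^2I_{e,L}$.

Next condition on everything except the signs $s$. The contribution of level $\ell$ to $\sum_e\gamma_eQ_e$ is

$$2^\ell\sum_{\{i,j\}}s_\ell(i)s_\ell(j)\big(\gamma_iJ_{i,\ell}x_j+\gamma_jJ_{j,\ell}x_i\big),$$

summed over pairs that share a bucket. By 4-wise independence, its second moment is at most $2\cdot4^\ell\sum_e\gamma_e^2J_{e,\ell}\nu_{e,\ell}^2$. These contributions are orthogonal to one another and to every $P_e$. The variance is therefore at most $\sum_e\gamma_e^2D_e$, where

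$$D_e=f_e^2\Big(\sum_{\ell<L}4^\ell\,\mathbb EI_{e,\ell}+N4^L\,\mathbb EI_{e,L}\Big)+2\sum_{\ell=0}^L4^\ell\,\mathbb E[J_{e,\ell}\nu_{e,\ell}^2].\tag{4}$$

If $f_e=0$, then $D_e=0$. From now on fix $e$ with $f_e\ge1$, and put $\rho=\max\{1,\rho_e\}$.

*Step 2: Level $0$.* Lemma 4 and pairwise independence give $\mathbb E\nu_{e,0}^2\lesssim\tau^2$. Acceptance implies $\|W\|_\infty\le8f_e$. Conditioning on everything except $U$ and applying Lemma 3 gives $\mathbb E[J_{e,0}\nu_{e,0}^2]\le163f_e^2$. By Lemma 1(a),

$$\mathbb E[J_{e,0}\nu_{e,0}^2]\lesssim\min(f_e,\tau)^2\le V_k(f_e).\tag{5}$$

Now fix any value of $U$. If level $0$ does not accept $e$, then $y_e>f_e/2$ or $\|W\|_\infty>4f_e$. Each coordinate of $W$ has second moment at most $\mathbb E(y_e^2+\nu_{e,0}^2)\lesssim\tau^2$. By Markov's inequality, the probability that level $0$ does not accept $e$ is at most

$$p_e=\min\{1,\,C_1\tau^2/f_e^2\},$$

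for an absolute constant $C_1$. Considering $f_e<\tau$ and $f_e\ge\tau$ separately gives

$$p_e\,\rho f_e^2\lesssim V_k(f_e).\tag{6}$$

*Step 3: Crowded levels.* Put $w_j=\min(1,f_j^2/f_e^2)$. Then $\sum_jw_j=\varphi(f_e)\le k\rho$. Call a level $m\ge1$ *crowded* if

$$X_m:=\sum_{j\in S_m\setminus\{e\}}w_j\ge2k_m .$$

Regard level $0$ as always crowded.

Condition on $e\in S_\ell$, and let $1\le m\le\ell$. By 3-wise independence, two other items both lie in $S_m$ with probability $4^{-m}$. The sum of $w_jw_{j'}$ over ordered pairs of distinct items in $S_m\setminus\{e\}$ thus has mean at most $(k\rho2^{-m})^2$. At a crowded level this sum is at least $X_m^2-X_m\ge2k_m^2$. So level $m$ is crowded with conditional probability at most

$$\pi_m=\min\big\{1,\ (\rho\,\lambda(m)2^{-m})^2\big\}.$$

This also holds for $m=0$, since $\pi_0=1$.

Fix $U$ and all the bits $\xi$, and consider an uncrowded level $m$ with $e\in S_m$. The other weights in the bucket of $e$ have expected sum at most $2/\beta$. Except with probability $2K^2/\beta\le\delta$, this sum is below $K^{-2}$, and then $\nu_{e,m}<f_e/K$. In that case:

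- Lemma 2 makes $e$ the leader with count $c\ge f_e/4$, except with probability $\delta$.
- Chebyshev's inequality over $\sigma_m$ gives $\|W\|_\infty\le2f_e$, except with probability $2/K^2\le\delta$.

Together these give $\|W\|_\infty\le8c$. The level thus accepts $e$ with probability at least $15/16$.

Given $U$ and $\xi$, the levels are independent. If $e\in S_\ell$ and $m$ is the last crowded level in $\{0,\dots,\ell\}$, then

$$\mathbb P(\text{none of levels }0,\dots,\ell\text{ accepts }e\mid U,\xi)\le p_e16^{-(\ell-m)}.\tag{7}$$

The right side does not depend on $U$. Put $u_\ell=\sum_{m=0}^\ell16^{-(\ell-m)}\pi_m$. Averaging (7) gives

$$\mathbb EI_{e,\ell}\le2^{-\ell}p_eu_\ell.\tag{8}$$

*Step 4: Noise at the accepting level.* For $\ell\ge1$, the event $J_{e,\ell}=1$ requires that $e\in S_\ell$, that no earlier level accepts $e$, and that $\|W\|_\infty\le8f_e$ at level $\ell$.

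First condition on $U,\xi,h_\ell,\sigma_\ell$. This fixes $W$ and $\nu_{e,\ell}$, and (7) bounds the probability that no earlier level accepts $e$. That bound does not depend on $U$, so we may next average over $U$ and apply Lemma 3 to the vector $(\sigma_\ell(j)x_j)_j$. Finally, averaging over $\xi$ gives

$$\mathbb E[J_{e,\ell}\nu_{e,\ell}^2]\le163f_e^2\,2^{-\ell}p_eu_{\ell-1}.\tag{9}$$

*Step 5: Summation.* We have $\sum_\ell2^\ell u_\ell\le\frac87\sum_m2^m\pi_m$. Substituting (5), (8) and (9) into (4) yields

$$D_e\lesssim V_k(f_e)+p_ef_e^2\Big(\sum_{m\ge0}2^m\pi_m+N2^Lu_L\Big).$$

Write $d=d_e=\lceil\log_2\rho\rceil$ and $m_0=\lceil\log_2(\rho\lambda(d))\rceil$. Since $\lambda(d)\le(1+d)^2\le4^d$, we have $d\le m_0\le3d$. For $i\ge0$, the growth condition gives $\lambda(m_0+i)\le(3+i)^2\lambda(d)$, and hence $\pi_{m_0+i}\le4^{-i}(3+i)^4$. Using $\pi_m\le1$ for $m<m_0$, we obtain

$$\sum_m2^m\pi_m\lesssim2^{m_0}\le2\rho\lambda(d).$$

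Also $\rho\le N$, so $\pi_m\le N^2(1+L)^44^{-m}$ for $m\le L$. Since $2^L=N^4$,

$$N2^Lu_L\le\tfrac43N^3(1+L)^42^{-L}\lesssim1 .$$

With (6), this proves $D_e\lesssim\lambda(d_e)V_k(f_e)$. ∎

### 4.3 Error Bound

**Theorem 3** *For every item with $f_e>0$ and every $t>0$,*

$$\mathbb P\Big(|\hat f_e-f_e|\ge t\sqrt{\lambda(d_e)V_k(f_e)}\Big)\le C/t^2 .$$

*If $f_e\ge\tau$, then for every overhead function,*

$$\mathrm{Var}(\hat f_e)\le C\tau^2\le2CF_2^{\mathrm{res}(\lfloor k/2\rfloor)}/k .$$

*Proof* The first claim is Chebyshev's inequality. If $f_e\ge\tau$, then $d_e=0$, and Lemma 1 gives the second. ∎

### 4.4 Lower Bounds

The lower bounds apply to any one-pass algorithm that keeps $M\ge1$ bits between arrivals. The algorithm may use fresh coins and may read, free of charge, a random string $\omega$ independent of the stream. We call it *unbiased* if $\mathbb E\hat f_e=f_e$ for all items and all streams of length at most $N$.

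**Theorem 4** *Fix an unbiased $M$-bit algorithm, a frequency vector $f$, and an integer $t\ge1$ with $\|f\|_1+t\le N$. Let $V=V_{3M}(t)$, computed for $f$. There are an item $e$ and a stream with frequencies $f'$ such that $t\le f'_e\le2t$, $f'_j\le f_j$ for all $j\ne e$, and the estimate of $f'_e$ has variance at least $V/4$.*

*Proof* Assume $V>0$, and suppose that all these variances are below $V/4$. Put $g_j=\min(f_j,t)$, and let $\tau$ be the threshold for parameter $3M$. If $t\ge\tau$, then $V=\tau^2$. If $t<\tau$, then $V=\sum_jg_j^2/(3M)\ge t^2$. In both cases,

$$\sum_j\min(1,g_j^2/V)=3M.\tag{10}$$

Choose independent fair bits $X_j$, insert $g_jX_j$ copies of each $j$, and let $\Pi$ be the resulting memory. For an item $e$ with $g_e>0$, continue from $\Pi$ with $t$ copies of $e$, query $e$, and subtract $t$. The result $Y$ satisfies $\mathbb E[Y\mid X]=g_eX_e$ and $\mathrm{Var}(Y)\le(g_e^2+V)/4$.

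Put $\eta=\mathbb E[2X_e-1\mid Y]$. Then $\mathbb E[\eta(Y-g_e/2)]=g_e/2$, and Cauchy–Schwarz gives $\mathbb E\eta^2\ge g_e^2/(g_e^2+V)$. By data processing and Pinsker's inequality, the mutual information in nats satisfies

$$I(X_e;\Pi,\omega)\ge I(X_e;Y)\ge\tfrac12\mathbb E\eta^2\ge\tfrac14\min(1,g_e^2/V).$$

The bits are independent, so the left sides sum to at most $I(X;\Pi\mid\omega)\le M\ln2$. By (10), the right sides sum to $3M/4>M\ln 2$, a contradiction. ∎

**Theorem 5** *Let $N\ge16k$ and $\ell_*=\lfloor\frac12\log_2(N/k)\rfloor-2$, and let $\lambda$ be an overhead function. Suppose that an unbiased $M$-bit algorithm satisfies $\mathrm{Var}(\hat f_e)\le C_0\lambda(d_e)V_k(f_e)$, with $C_0\ge1$, for all items and all streams of length at most $N$. Then*

$$M\ge\frac{k\log_2(N/k)}{97C_0}\sum_{\ell=0}^{\ell_*}\frac1{\lambda(\ell)} .$$

*In particular, $M=\Omega(\varepsilon^2k\Lambda\log N/C_0)$ if also $k\le N^{1-\varepsilon}$.*

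*Proof* For $0\le\ell\le\ell_*$, let class $\ell$ contain $2k2^\ell$ items of frequency $2^{\ell_*-\ell}$. There are $m\le4k2^{\ell_*}\le\sqrt{kN}$ distinct items, and the stream has length $2k2^{\ell_*}(\ell_*+1)\le N$. Choose its support $A$ uniformly among the $m$-subsets of $[N]$, and assign classes by a fixed rule.

For $e$ in class $\ell$, summing two geometric series gives $\varphi(f_e)\le6k2^\ell$. Hence $\rho_e\le6\cdot2^\ell$, $d_e\le\ell+3$, and $\lambda(d_e)\le16\lambda(\ell)$. By Cauchy–Schwarz,

$$\mathbb P(\hat f_e\ne0)\ge\frac{f_e^2}{\mathbb E\hat f_e^2}\ge\frac1{97C_0\lambda(\ell)2^\ell}.$$

Include the query coins in $\omega$. Then $\Psi=\{e:\hat f_e\ne0\}$ is determined by $\omega$ and the final memory $\Pi$, and

$$\mathbb E|\Psi|\ge\frac{2k}{97C_0}\sum_{\ell=0}^{\ell_*}\frac1{\lambda(\ell)} .$$

The estimate of an absent item has mean and variance zero, so $\Psi\subseteq A$ almost surely. At most a fraction $(m/N)^{|\Psi|}$ of all $m$-subsets contain $\Psi$. With entropy measured in bits,

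$$M\ge H(A)-H(A\mid\Pi,\omega)\ge\mathbb E|\Psi|\cdot\log_2(N/m)\ge\tfrac12\,\mathbb E|\Psi|\cdot\log_2(N/k).$$

This is the first claim. For the second, note that $\ell_*+1\ge\frac16\log_2(N/k)\ge\varepsilon b/6$. Since $\lambda$ is nondecreasing, the sum is at least $\Lambda(\ell_*+1)/(b+1)$. ∎

**Summary.** For fixed $\varepsilon>0$ and $\log^2N\le k\le N^{1-\varepsilon}$, unbiased estimation with variance $O(\lambda(d_e)V_k(f_e))$ needs $\Theta(k\Lambda)$ words. In this range, $O(k)$ words suffice for all $N$ exactly when $\sum_{\ell\ge0}1/\lambda(\ell)$ converges.

## 5 Application

### 5.1 Finding Frequent Items

Take $\lambda(\ell)=(1+\ell)^2$ and $k\ge\log^2N$, so that the sketch has $O(k)$ words. Let $0<\epsilon<1$. By Theorem 3, an item with $f_e\ge\tau$ appears in the list of nonzero estimates with relative error at most $\epsilon$, except with probability $C\tau^2/(\epsilon f_e)^2$. Since $\tau^2\le 2F_2^{\mathrm{res}(\lfloor k/2\rfloor)}/k$, this bound is unaffected by how large the top $\lfloor k/2\rfloor$ frequencies are. In WavingSketch, an item that first arrives after its bucket has filled contributes its entire frequency to a signed counter.

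### 5.2 Subset Query

Take $\lambda\equiv1$. For any fixed set $S$, the sum $\sum_{e\in S}\hat f_e$ is unbiased. By Theorem 2 and Lemma 1, its variance is

$$O\Big(\frac1k\sum_{e\in S:\,f_e>0}\ \min_{0\le p\le2}f_e^{2-p}F_p^{\mathrm{res}(\lfloor k/2\rfloor)}\Big).$$

The best exponent is obtained for each item separately, and absent items cost nothing.

### 5.3 Zipf Streams

Suppose there are $m\ge4k$ distinct items and the $j$-th largest frequency is $f_{(j)}=\Theta(f_{(1)}j^{-\alpha})$, for a fixed $\alpha\in(\frac12,1)$. For $j\ge k$,

$$V_k(f_{(j)})\le\frac1k\Big(jf_{(j)}^2+\sum_{i>j}f_{(i)}^2\Big)=O\Big(\frac jk\,f_{(j)}^2\Big).$$

The Count Sketch tail bound, the weighted-sampling bound and the distinct-sampling bound exceed $jf_{(j)}^2/k$ by factors of order $(j/k)^{2\alpha-1}$, $(m/j)^{1-\alpha}$ and $m/j$, respectively. At rank $j\approx\sqrt{km}$, all three factors are positive powers of $m/k$. With $O(k+\log^2N)$ words, CappedSketch gives up only $O(\log^2(m/k))$ of this gain.

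## 6 Conclusion

On non-adaptive, insertion-only streams, exact unbiasedness is compatible with a variance in which no other item counts for more than the queried item. We have determined the memory this requires for $\log^2N\le k\le N^{1-\varepsilon}$, for every overhead function. Whether the same guarantee can be obtained with constant insertion time and small constants remains open.
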